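# Feature Learning under Instance- and Label-Dependent Noise: Sharp Statistical-Query Exponents for Gaussian Multi-Index Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Binning or otherwise transforming a continuous label can make features far cheaper to learn. With Gaussian inputs and Gaussian noise of constant scale, about $d$ samples suffice for every polynomial single-index model in dimension $d$. We determine what remains of this gain when the noise scale is an unknown function of the instance and the clean label.

We consider a fixed multi-index link of polynomial growth, assumed piecewise analytic when the scale depends on the instance alone. For each accuracy, a moment problem not involving $d$ defines thresholds $\alpha_1\ge\alpha_2\ge\cdots$. Suppose the noise is symmetric and is polylogarithmic on a fraction $\alpha$ of the labels. If $\alpha>\alpha_k$, a polynomial-time algorithm that reads labels only through a Huber-type score learns the features from $\widetilde O(d^{\max(1,k/2)})$ samples. If $\alpha<\alpha_k$, efficient statistical-query algorithms need $\widetilde\Omega(d^{(k+1)/2})$ samples for any better accuracy, even under Gaussian noise.

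Without outliers, polylogarithmic Gaussian noise whose scale varies by a factor $1+o(1)$ already makes the information exponent a barrier for all statistical queries. Finally, for arbitrary inputs and any target bounded by one, label-dependent Gaussian noise of bounded conditional variance reduces each label to a single random bit, up to arbitrarily small total variation error.

## 1 Introduction

Continuous labels are rarely of uniform quality. Guo, Wang and Yi [1] model this by a noise scale $\varsigma(X,Y)$ that depends arbitrarily on the instance and the clean label. They argue that moderate and large deviations call for different mechanisms, and they combine a Huber-type loss with supervision over label bins that shapes the features. Their guarantees take the features as given, and they leave the learning of features open.

This leaves a basic question. **How many samples does it take to learn features efficiently under such noise, and which functions of the label are needed?**

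For noise of constant scale, existing theory strongly favors label processing. In Gaussian multi-index models, correlating with the raw label costs about $d^{\ell/2}$ samples, where $\ell$ is the information exponent or its multi-index version, the leap. Thresholding or binning the label lowers the cost to about $d$ for polynomials and ReLU networks [6, 7, 9, 10]. The exponent $\ell$ has therefore come to be viewed as a limitation of the squared loss.

We show that an unknown noise scale reverses this conclusion, and we identify the exponent that results. Under Assumption 3.1, with lower bounds in the statistical-query (SQ) model at a polylogarithmic noise level, we prove the following.

- **With outliers**, the exponent is a step function of the fraction of reliable labels. The steps are given by a moment problem, and two shifts of one Huber-type score attain the exponent (Theorem 4.3).
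- **Without outliers**, the exponent for instance- and label-dependent scales is the leap itself (Theorem 4.5). For single-index links, the same holds when the scale depends only on the instance.

We also give a reduction that needs neither Gaussian inputs nor the SQ restriction. For bounded targets, the noise model of [1] with constant noise variance is at least as hard as learning from one-bit labels (Theorem 4.6).

The main new ingredient is a construction of noise scales. It converts the vanishing of low-degree moments for just two label statistics into their near-vanishing for all label statistics at once.

## 2 Related Work

**Label Transformations for Feature Learning.** Binning labels to find features goes back to sliced inverse regression [2]. The information exponent and the leap were introduced in [3, 4, 5], and label transformations bypass them in [6, 7, 8]. The generative exponent [9] and generative leap [10] give the complexity for one fixed conditional law of the label, and never exceed their information counterparts. Defilippis et al. [11] study how a constant noise level affects the constant in front of $d$. These works do not determine the worst case over noise scales. We show that it closes the gap between the two families of exponents, and that outliers push the exponent beyond both.

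**Learning with Instance-Dependent Noise.** The closest work is that of Diakonikolas, Iakovidis, Kane and Ren [12]. For adversarial labels they prove bounds $d^{O(m)}$ and $d^{\Omega(m)}$ under a condition on degree-$m$ moments given the label, and their error includes the mean squared corruption. We treat symmetric noise of unbounded size and identify the exponent from the link. For linear regression, [13] treats unknown scales that are independent of the covariates, and [14] treats adaptive response contamination. In classification, [15] relates Massart noise to correlational queries.

**Borrowed Techniques.** Our algorithm combines iterative subspace growth, as in [12], with tensor unfolding that omits diagonal terms, as in [10]. The passage from moment matching to SQ hardness follows [16, 17], and duality for moment matching appears in [18]. The use of Laplace increments in Theorem 4.6 was suggested by the local variance gamma model [22].

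## 3 Preliminaries

The learner observes independent copies of $(X,\widetilde Y)$, where
$$Y=f(X)+s\,\varepsilon',\qquad \widetilde Y=Y+\varsigma(X,Y)\,\varepsilon''.\tag{1}$$
Here $X,\varepsilon',\varepsilon''$ are independent, $\varepsilon'\sim N(0,1)$, $\varepsilon''$ is symmetric, and $\varsigma$ is an unknown measurable function. The choice $s=1$ gives the model of [1]. The choice $s=0$ gives classical heteroskedastic regression, in which the scale depends on $X$ alone.

A model is *Gaussian* if $\varepsilon''\sim N(0,1)$. It is *$(\alpha,\sigma)$-reliable* if $\mathbb P(|\widetilde Y-Y|\le\sigma)\ge\alpha$.

Except in Section 4.4, we take $X\sim N(0,I_d)$ and $f(x)=g(W^\top x)$, where $W\in\mathbb R^{d\times r}$ has orthonormal columns. The link $g$ is fixed as $d\to\infty$. The scale may depend on all $d$ coordinates.

**Assumption 3.1.** The link is Borel, and $|g(z)|\le K(1+|z|)^K$ for some $K\ge1$. If $s=0$, it is also *piecewise analytic*: there are countably many real-analytic $g_i:\mathbb R^r\to\mathbb R$ such that $g(z)\in\{g_i(z)\}_i$ for every $z$.

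Polynomials and networks with ReLU, tanh or threshold activations satisfy this assumption. Piecewise analyticity is not used in the upper bounds.

A subspace $\mathcal V\subset\mathbb R^d$ *has accuracy $\delta$* if $\|P_{\mathcal V^\perp}W\|<\delta$ in operator norm. Our algorithm outputs a subspace of bounded dimension, while our lower bounds allow dimension $\sqrt d$.

**Definition 3.2.** Given a $[0,1]$-valued function of $(X,\widetilde Y)$ with mean $p$, the oracle $\mathrm{VSTAT}(n)$ returns $p$ up to an error $\max\{1/n,\sqrt{p(1-p)/n}\}$ [16]. A family of models is *SQ-hard at order $m$ and accuracy $\delta$* if the following holds. Let an algorithm make at most $d^{\log d}$ queries with $n\le d^{m/2}/(\log d)^{m+1}$ and output a subspace of dimension at most $\sqrt d$. Then, for some member of the family and some valid oracle, the output has accuracy $\delta$ with probability $o(1)$.

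As usual, $n$ plays the role of the sample size.

For $z\sim N(0,I_r)$ and a nonzero subspace $S\subset\mathbb R^r$, let $\ell(S)$ be the least degree of a mean-zero polynomial $p$ on $S$ with $\mathbb E[g(z)p(z_S)\mid z_{S^\perp}]\not\equiv0$. The *information exponent* is $\ell_0=\ell(\mathbb R^r)$, and the *leap* is $\ell=\sup_S\ell(S)$. They coincide when $r=1$.

The notation $\widetilde O$ hides powers of $\log(d\sigma)$ and constants independent of $d$, $\sigma$, $W$ and $\varsigma$.

## 4 Sharp Exponents for Feature Learning under Noisy Labels

### 4.1 Reliability Thresholds

Very large noise effectively erases a label. The thresholds measure how many labels can survive while both the pattern of survival and the surviving values remain uncorrelated with low-degree polynomials.

Fix $\delta\in(0,1]$. Let $\mathcal A_\delta$ be the set of symmetric $r\times r$ matrices with $0\preceq A\preceq I$ and $\|A\|\ge\delta$, and write $\bar A=(I-A^2)^{1/2}$. For $u,z\sim N(0,I_r)$, independent of each other and of $\varepsilon'$, put
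$$Y_A=g(\bar Au+Az)+s\varepsilon'.$$
The variable $u$ represents what has been learned, and $z$ what is still hidden. Let $\mathbf h(z)$ list the orthonormal Hermite polynomials of degrees $1,\dots,k$.

**Definition 4.1.** A *mask of order $k$* for $A$ is a measurable function $w=w(u,z,s\varepsilon')\in[0,1]$ such that, almost surely,
$$\mathbb E[w\,\mathbf h(z)\mid u]=0,\qquad \mathbb E[w\,Y_A\,\mathbf h(z)\mid u]=0.\tag{2}$$
The threshold $\alpha_k(\delta)$ is the supremum of $\mathbb Ew$ over $A\in\mathcal A_\delta$ and masks of order $k$.

**Proposition 4.2.** *The supremum is attained, and $\alpha_k(\delta)=1$ if and only if $k<\ell$. Moreover,*
$$\alpha_k(\delta)=\max_{A\in\mathcal A_\delta}\ \mathbb E_u\inf_{a,b}\ \mathbb E\big[\{1-a(z)-b(z)Y_A\}_+\ \big|\ u\big],$$
*where $a,b$ range over mean-zero polynomials of degree at most $k$.*

### 4.2 Noise of Heterogeneous Magnitude

Let $\psi_\tau$ be the odd function with $\psi_\tau'(y)=\min\{1,(2-|y|/\tau)_+\}$. This is the Huber score averaged over thresholds in $[\tau,2\tau]$. Let $H_j$ be the normalized Hermite tensor of order $j$.

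**Algorithm 1.** Start with $\mathcal V$ spanned by the first $r$ coordinate vectors, and repeat the following $T$ times.

1. For $c\in\{0,1\}$, $1\le j\le k$, and each $q$ in an orthonormal basis of polynomials of degree at most $D$ on $\mathcal V$, form
$$F_{c,q,j}=\psi_\tau(\widetilde Y-c)\,q(X_{\mathcal V})\,H_j(X_{\mathcal V^\perp}).$$
Reshape it into a matrix whose rows correspond to the first tensor index.
2. Average each $F_{c,q,j}$ over two fresh batches, obtaining $\widehat F$ and $\widehat F'$. Let $\widehat{\mathcal M}$ be the symmetric part of $\sum_{c,q,j}\widehat F\widehat F'^\top$.
3. Add to $\mathcal V$ the eigenvectors of $\widehat{\mathcal M}$ with eigenvalue above $2\eta$.

The constants $T,D,\eta$ are chosen in Appendix A.3. The algorithm makes no other use of $g$.

**Theorem 4.3.** *Under Assumption 3.1, fix $k\ge1$, $\alpha\in(0,1)$ and $\delta\in(0,1]$.*

*(i) Suppose $\alpha>\alpha_k(\delta)$, and let $\sigma\ge1$ be given. For every $(\alpha,\sigma)$-reliable model, Algorithm 1 with $\tau=O(\sigma)$ uses $\widetilde O(\sigma^2d^{\max(1,k/2)})$ samples and polynomial time. With probability at least $0.99$, it returns a subspace of dimension $O(1)$ and accuracy $\delta$.*

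*(ii) Suppose $\alpha<\alpha_k(\delta)$. There is a constant $C$ such that the Gaussian $(\alpha,\log^Cd)$-reliable models are SQ-hard at order $k+1$ and every accuracy $\delta'<\delta$.*

**Remark 4.4.** Each $\alpha_k(\cdot)$ is monotone, so all of them are continuous outside a countable set. Take $\delta<1$ outside this set and $\alpha$ different from every threshold, and let $k^\star=\min\{k:\alpha_k(\delta)<\alpha\}$. If $2\le k^\star<\infty$, both bounds equal $d^{k^\star/2}$ up to logarithms, at the same accuracy and noise level.

The two shifts of the score carry a clipped label value and, through their difference, a smoothed indicator of one central bin. Theorem 4.3 says that no further label statistic improves the worst-case exponent.

### 4.3 Noise of Finite Variance

We next impose the moment condition used in [1].

**Theorem 4.5.** *Suppose Assumption 3.1 holds and $\ell<\infty$.*

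*(i) Fix $\iota\in(0,2]$ and $\delta\in(0,1]$. Let $\widetilde Y$ be any label with $\mathbb E[\widetilde Y\mid X]=f(X)$ and $\mathbb E[\operatorname{Var}(\widetilde Y\mid X)^{1+\iota/2}]\le\sigma^{2+\iota}$, where $\sigma\ge1$ is given. With $k=\ell$ and $\tau=O(\sigma^{1+2/\iota})$, Algorithm 1 achieves the conclusion of Theorem 4.3(i) from $\widetilde O(\sigma^{2+4/\iota}d^{\max(1,\ell/2)})$ samples.*

*(ii) Let $m=\ell$ if $s=1$ and $m=\ell_0$ if $s=0$, and suppose $m\ge2$. There is a polylogarithmic $\sigma$ such that the Gaussian models with*
$$(1-1/\log d)\,\sigma\le\varsigma\le\sigma\quad\text{everywhere}\tag{3}$$
*are SQ-hard at order $m$ and every accuracy below $1$.*

The idea behind both lower bounds is as follows. Gaussian noise multiplies $e^{itY}$ by a real factor, which a varying scale turns into a reweighting of the samples at each frequency $t$. We solve for a reweighting that cancels the low-degree moments at all small frequencies, and realize it by a distribution of variances. The noise itself suppresses the large frequencies.

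### 4.4 Arbitrary Inputs and Arbitrary Algorithms

**Theorem 4.6.** *Consider the Gaussian model with $s=1$. There are distributions $Q_1,Q_{-1}$ on $\mathbb R$ and an absolute constant $C$ such that, for every $\eta>0$, some function $\varsigma_0$ has the following property. For every input distribution and every $f$ with values in $[-1,1]$, the scale $\varsigma(x,y)=\varsigma_0(f(x),y)$ satisfies $\mathbb E[\varsigma^4\mid X]\le C$, and*
$$\mathrm{TV}\Big(\mathrm{Law}(\widetilde Y\mid X),\ \tfrac{1+f(X)}2Q_1+\tfrac{1-f(X)}2Q_{-1}\Big)\le\eta .$$

The distributions $Q_{\pm1}$ are explicit and easy to sample. Given a $\pm1$ label with conditional mean $f(X)$, one can therefore simulate $\widetilde Y$. Any learner that handles all such scales yields a learner for the corresponding probabilistic concepts [19] with the same sample size.

Likewise, every statistical query has mean within $\eta$ of $\mathbb E\phi_0(X)+\mathbb E[\phi_1(X)f(X)]$, for bounded $\phi_0,\phi_1$ not depending on $f$. Under a known input distribution, statistical queries thus reduce to correlational ones, as they do for binary labels [20].

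## 5 Case Studies

**Almost Constant Scales.** For even $m\ge2$, consider the network from [21]:
$$g_m(z)=\sum_{i=1}^{2m}(-1)^i\max\{0,\ z_1\cos(\pi i/m)+z_2\sin(\pi i/m)\}.$$

**Corollary 5.1.** *Let $s=0$ and let the model be Gaussian. Let $g$ be $g_m$, or a univariate polynomial with information exponent $m\ge2$. If $\varsigma$ is a known polylogarithmic constant, then $\widetilde O(d)$ samples and polynomial time suffice for any fixed accuracy. For a suitable polylogarithmic $\sigma$, the scales in (3) are SQ-hard at order $m$ and every accuracy below $1$.*

**The Role of Order and of Outliers.** Write $h_j$ for the univariate orthonormal Hermite polynomials.

**Proposition 5.2.** *Let $r=1$ and fix $\delta\in(0,1]$.*

*(i) If $s=0$, and $g$ is continuous and takes each value at most $k$ times, then $\alpha_k=0$.*

*(ii) If $s=0$ and $g=\sum_{j=1}^p\kappa^{p-j}h_j$, with $p\ge2$ and $\kappa>0$ small enough, then $1>\alpha_1>\dots>\alpha_{p-1}>\alpha_p=0$.*

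*(iii) If $s=1$ and $g(z)=z$, then $\alpha_k>0$ for every $k$, and $\alpha_k\to0$.*

The hypothesis in (i) is unchanged by continuous increasing relabelings. It gives a precise form to the view in [1] that ordinal structure is what withstands large deviations. In particular, continuous strictly monotone links and phase retrieval need only $\widetilde O(\sigma^2d)$ samples for any fixed $\alpha>0$.

Part (ii) shows that a single link can pass through every exponent up to its degree as outliers become more frequent. Part (iii) shows that, with label-dependent scales, even the linear link has an exponent that grows without bound as $\alpha\to0$.

## 6 Conclusion

For Gaussian multi-index models at a polylogarithmic noise level, we have characterized the dimension exponent of feature learning under an unknown noise scale, with lower bounds in the SQ model. The gains from label processing under constant noise can disappear under an almost constant scale. What survives is captured by a clipped label and one coarse bin. Appendix B lists the limitations.

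## References

[1] H. Guo, B. Wang, G. Y. Yi. Dual-granularity learning for regression with continuous noisy labels. arXiv:2611.10550, 2026.

[2] K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.

[3] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[4] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

[5] A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. Preprint, 2023.

[6] S. Chen, R. Meka. Learning polynomials in few relevant dimensions. *COLT*, 2020.

[7] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.

[8] J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*, 2024.

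[9] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

[10] A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

[11] L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896, 2026.

[12] I. Diakonikolas, G. Iakovidis, D. M. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.

[13] S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

[14] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

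[15] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.

[16] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.

[17] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[18] I. Diakonikolas, D. M. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

[19] M. Kearns, R. Schapire. Efficient distribution-free learning of probabilistic concepts. *JCSS*, 1994.

[20] N. Bshouty, V. Feldman. On using extended statistical queries to avoid membership queries. *JMLR*, 2002.

[21] I. Diakonikolas, D. M. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*, 2020.

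[22] P. Carr, S. Nadtochiy. Local variance gamma and explicit calibration to option prices. *Mathematical Finance*, 2017.

[23] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[24] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[25] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

---

# Appendix

## A Technical Details

**Notations.** We write $\varphi_v$ for the $N(0,v)$ density, $\varphi=\varphi_1$, and $\{x\}$ for the fractional part of $x$. The orthonormal Hermite polynomials $h_\beta$ are indexed by multi-indices $\beta$. Constants $C,c_0>0$ may change from line to line and do not depend on $d$ or $\sigma$. The symbol $\Lambda$ denotes a fixed power of $\log(nd)$, times a constant.

### A.1 Preliminaries

**Lemma A.1** ([23]). *A polynomial $P$ of degree at most $m$ in Gaussian variables satisfies $\|P\|_p\le p^{m/2}\|P\|_2$ for $p\ge2$. For symmetric tensors $S,S'$, matrices $U,U'$ with orthonormal columns, and standard Gaussian $x$,*
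$$\mathbb E\big[\langle S,H_j(U^\top x)\rangle\langle S',H_{j'}(U'^\top x)\rangle\big]=\mathbf 1(j=j')\,\langle S,(U^\top U')^{\otimes j}S'\rangle .$$

**Lemma A.2** ([24]). *If $Z=\sum_iS_i$ is a sum of independent centered $d_1\times d_2$ matrices, then*
$$(\mathbb E\|Z\|^2)^{1/2}\le C\log(d_1+d_2)\Big\{\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)^{1/2}+(\mathbb E\max_i\|S_i\|^2)^{1/2}\Big\}.$$

**Lemma A.3** ([25], Theorem 4.5.1). *An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set.*

### A.2 Proof of Proposition 4.2

**Step 1: Compactness.** The map $A\mapsto Y_A$ is continuous into $L^2$. Indeed, $\bar Au+Az$ is always standard Gaussian, so we may approximate $g$ in $L^2$ by bounded continuous functions.

Any sequence $(A_m,w_m)$ with $A_m\in\mathcal A_\delta$ and $0\le w_m\le1$ has a subsequence along which $A_m$ converges and $w_m$ converges weak-$*$ in $L^\infty$. Along it, $\mathbb Ew$ and all moments
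$$\mathbb E[w\,(Y_A-c)\,h_{\beta'}(u)h_\beta(z)],\qquad c\in\{0,1\},\tag{A.1}$$
pass to the limit. Condition (2) says exactly that (A.1) vanishes for all $\beta'$ and all $1\le|\beta|\le k$. Hence the supremum is attained.

The same argument gives the following lemma. If it failed, counterexamples with $D=m$ and $\lambda=1/m$ would converge to a mask of mean at least $\alpha$.

**Lemma A.4.** *If $\alpha>\alpha_k(\delta)$, there are $D$ and $\lambda\in(0,1]$ with the following property. For every $A\in\mathcal A_\delta$ and every $w(u,z,s\varepsilon')\in[0,1]$ with $\mathbb Ew\ge\alpha$, some moment (A.1) with $|\beta'|\le D$ and $1\le|\beta|\le k$ has absolute value at least $\lambda$.*

**Step 2: The case $\alpha_k=1$.** If $\ell(S)>k$, then $w\equiv1$ is a mask for $A=P_S$. Conversely, suppose $w\equiv1$ is a mask for $A$. Rotate so that $A=\operatorname{diag}(a_i)$, and let $S$ be its range. For $\beta$ supported on $S$ with $1\le|\beta|\le k$, and $\beta'$ supported on $S^\perp$,
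$$0=\mathbb E[Y_Ah_\beta(z)h_{\beta'}(u)]=\mathbb E[g\,h_{\beta+\beta'}]\prod_{i:a_i>0}a_i^{\beta_i}.$$
Thus $\ell(S)>k$.

**Step 3: Duality.** Fix $A$ and put $\Psi=(\mathbf h,Y_A\mathbf h)$. The largest mean of a mask is $\max_w\inf_\theta\mathbb E[w\{1-\theta(u)^\top\Psi\}]$, where $\theta$ ranges over bounded measurable functions. The set of $w$ is convex and weak-$*$ compact, so Sion's minimax theorem turns this into $\inf_\theta\mathbb E\{1-\theta(u)^\top\Psi\}_+$.

For each $u$, choose the best $\theta$ among the first $N$ points of a countable dense set starting with $0$. Letting $N\to\infty$, dominated convergence moves the infimum inside $\mathbb E_u$. ∎

### A.3 Proof of Theorem 4.3(i) and Theorem 4.5(i)

For Theorem 4.5(i), take $k=\ell$ and $\alpha=1$, which exceeds $\alpha_k(\delta)$ by Proposition 4.2. In both cases, let $D,\lambda$ be given by Lemma A.4, and put $m_c(X)=\mathbb E[\psi_\tau(\widetilde Y-c)\mid X]$.

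**Step 1: Linearizing the score.** We find $w(X,Y)\in[0,1]$ with $\mathbb Ew\ge\alpha$ and
$$\|m_c-\mathbb E[w(Y-c)\mid X]\|_2\le\lambda/2,\qquad c\in\{0,1\}.\tag{A.2}$$

For Theorem 4.3, let $\nu=\widetilde Y-Y$ and $w=\mathbb E[\psi_\tau'(\nu)\mid X,Y]$. Then $\mathbb Ew\ge\alpha$ whenever $\tau\ge\sigma$. Since $\nu$ is conditionally symmetric and $\psi'_\tau$ is $1/\tau$-Lipschitz,
$$\big|\mathbb E[\psi_\tau(\nu+Y-c)\mid X,Y]-w(Y-c)\big|\le(Y-c)^2/(2\tau).$$
So $\tau=C\sigma$ gives (A.2).

For Theorem 4.5, take $w\equiv1$ and put $\rho^2=\mathbb E[(\widetilde Y-c)^2\mid X]$. From $|\psi_\tau(y)-y|\le|y|\mathbf 1(|y|>\tau)$ we get
$$|m_c-(f-c)|\le\min(\rho,\rho^2/\tau)\le\rho^{1+\iota/2}\tau^{-\iota/2}.$$
Since $\mathbb E\rho^{2+\iota}\le C\sigma^{2+\iota}$, the choice $\tau=C\sigma^{1+2/\iota}$ gives (A.2).

In either case, (A.2) implies $\|m_0\|_2^2+\|m_1\|_2^2\le C_1$ for a constant $C_1$. Set
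$$\lambda_1=\frac{\lambda}{4\sqrt{k!}},\qquad \eta=\frac{\lambda_1^2}{3k^2},\qquad T=\lfloor C_1/\lambda_1^2\rfloor+1 .$$

**Step 2: Estimation error.** Let $G$ be a random $d_1\times d_2$ matrix with $\|\langle S,G\rangle\|_p\le\kappa p^C\|S\|_F$ for all $S$ and all $p\ge2$. Apply Lemma A.2 to the centered average of $n\ge\min(d_1,d_2)$ copies. The variance term is $O(\kappa\sqrt{\max(d_1,d_2)/n})$. Taking $p\asymp\log n$, the maximum term is at most $\Lambda\kappa\sqrt{d_1d_2}/n$. The expected error is therefore at most $\Lambda\kappa\sqrt{\max(d_1,d_2)/n}$.

By Lemma A.1, this applies to $F=F_{c,q,j}$ with $\kappa=2\tau$. For a fixed matrix $N$ of the same shape, it also applies to the square matrix $FN^\top$ with $\kappa=2\tau\|N\|$. Write $\bar F=\mathbb EF$, so that
$$\widehat F\widehat F'^\top-\bar F\bar F^\top=(\widehat F-\bar F)\widehat F'^\top+\bar F(\widehat F'-\bar F)^\top .$$
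Conditioning on the second batch, for batch size $n\ge d$ this matrix has expected norm at most
$$\Lambda\tau\sqrt{d/n}\,\|\bar F\|+\Lambda\tau^2d^{\max(1,j/2)}/n .$$

Let $\mathcal M=\sum_{c,q,j}\bar F\bar F^\top$. Bessel's inequality gives $\operatorname{tr}\mathcal M\le C_1$. While $\dim\mathcal V$ is bounded, the sum has boundedly many terms. By Markov's inequality, $n=\widetilde O(\tau^2d^{\max(1,k/2)})$ then ensures $\|\widehat{\mathcal M}-\mathcal M\|\le\eta$ with probability at least $1-0.01/T$.

On this event the added subspace $\mathcal E$ has dimension at most $C_1/\eta$, and
$$v^\top\mathcal Mv\le3\eta|v|^2\qquad\text{for all }v\perp\mathcal V+\mathcal E.\tag{A.3}$$
We abort if the dimension bound fails, so the running time is polynomial. By induction, the event holds in all rounds with probability at least $0.99$.

**Step 3: Progress.** Suppose $\mathcal V$ does not have accuracy $\delta$. Then $A=(W^\top P_{\mathcal V^\perp}W)^{1/2}$ lies in $\mathcal A_\delta$. Polar decomposition gives $W=U_1\bar A+U_2A$, where $U_1$ and $U_2$ have orthonormal columns in $\mathcal V$ and $\mathcal V^\perp$, respectively.

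With $u=U_1^\top X$ and $z=U_2^\top X$ we have $Y=Y_A$. Apply Lemma A.4 to $\mathbb E[w\mid u,z,s\varepsilon']$ and use (A.2). This yields
$$|\mathbb E[m_c\,h_{\beta'}(u)h_\beta(z)]|\ge\lambda/2$$
for some $c$, some $|\beta'|\le D$, and some $j=|\beta|\in\{1,\dots,k\}$.

Consider the symmetric tensor $S=\mathbb E[m_c\,h_{\beta'}(u)H_j(X_{\mathcal V^\perp})]$. For suitable columns $v_1,\dots,v_j$ of $U_2$, we have $h_\beta(z)=\sqrt{j!/\beta!}\,\langle v_1\otimes\dots\otimes v_j,H_j\rangle$. Hence $|S(v_1,\dots,v_j)|\ge2\lambda_1$.

Expanding $h_{\beta'}(u)$ in the basis $q$, Cauchy–Schwarz gives $\|S(v,\cdot)\|_F^2\le v^\top\mathcal Mv$. By (A.3), replacing each $v_i$ in turn by $P_{\mathcal E}v_i$ changes the value by at most $k\sqrt{3\eta}=\lambda_1$ in total. Therefore the function
$$h_{\beta'}(u)\,\big\langle P_{\mathcal E}v_1\otimes\dots\otimes P_{\mathcal E}v_j,\ H_j(X_{\mathcal V^\perp})\big\rangle$$
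has inner product at least $\lambda_1$ with $m_c$ in absolute value. It has norm at most one, depends only on $X_{\mathcal V+\mathcal E}$, and is orthogonal to all functions of $X_{\mathcal V}$.

Consequently $\sum_c\|\mathbb E[m_c\mid X_{\mathcal V}]\|_2^2$ increases by at least $\lambda_1^2$ in this round. This sum never exceeds $C_1$, so accuracy $\delta$ is reached within $T$ rounds. Enlarging $\mathcal V$ preserves it. ∎

### A.4 Construction of the Noise Scale

Let $(z,Y,w)$ be random, with $z\sim N(0,I_r)$, $\mathbb EY^2<\infty$ and $w\in[0,1]$. Define
$$\Psi=(\mathbf h(z),\,Y\mathbf h(z)),\qquad B=\frac{\Psi}{1+|\Psi|},\qquad \Sigma=\mathbb E[w\Psi B^\top].\tag{A.4}$$
The matrix $\Sigma$ is positive semidefinite. It is singular exactly when $a(z)+b(z)Y=0$ almost surely on $\{w>0\}$, for some mean-zero polynomials $a,b$ of degree at most $k$ that are not both zero.

The first lemma shows that this happens only in a trivial case.

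**Lemma A.5.** *Let $Y=G(z)$ with $G$ piecewise analytic, and let $w=w(z)$ satisfy $\mathbb E[w\Psi]=0$. If $\Sigma$ is singular, then $G$ is almost everywhere constant on $\{w>0\}$.*

*Proof.* Assume $\mathbb Ew>0$, and take $a,b$ as above. A nonzero polynomial has a null zero set, so $b\ne0$. Some analytic piece $G_i$ agrees with $G$ on a subset of $\{w>0\}$ of positive measure. Hence $a+bG_i\equiv0$, and so $G=G_i$ almost everywhere on $\{w>0\}$.

Let $\mu=\mathbb E[wG]/\mathbb Ew$. Then $w(G-\mu)$ is orthogonal to every polynomial of degree at most $k$. If $G_i\equiv\mu$, we are done. Otherwise write $-(a+\mu b)/b=P/Q$ in lowest terms, so that $\deg P\le k$ and $P=Q(G_i-\mu)$ everywhere.

The polynomial $P$ vanishes wherever $Q$ does. By Lemma A.3, no irreducible factor of $Q$ changes sign, and so $Q$ does not change sign. Finally,
$$0=\mathbb E[w(G-\mu)P]=\mathbb E[wQ(G-\mu)^2],$$
which forces $G=\mu$ almost everywhere on $\{w>0\}$. ∎

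**Lemma A.6** (Cancellation). *Fix $C_0\ge1$. Let $M$ be a sufficiently large integer, $R=M^{C_0}$ and $v_0=R^{10}$. Suppose that*
$$\mathbb E[w\Psi]=0,\qquad \Sigma\succeq I/R,\qquad \mathbb E\big[|\mathbf h||Y|\mathbf 1(|Y|>R)\big]\le e^{-M}.$$
*Then one can draw $v\in\{v_0+iR^8:|i|\le M,\ i\in\mathbb Z\}$, from a law depending only on $(z,Y)$, such that*
$$\int\big|\mathbb E[w\,\mathbf h(z)\,\varphi_v(y-Y)]\big|\,dy\le e^{-M/3}.$$

*Proof.* **Step 1: A reweighting for each small frequency.** Let $\bar Y=Y\mathbf 1(|Y|\le R)$. For complex $\xi$, define the entire function
$$\Psi_\xi=\Big(\mathbf h\cos(\sqrt\xi\,\bar Y),\ \mathbf h\sin(\sqrt\xi\,\bar Y)/\sqrt\xi\Big).$$
Then $\mathbb E|\Psi_0-\Psi|\le e^{-M}$. For $|\xi|\le2R^{-7}$, the power series give $\mathbb E|\Psi_\xi-\Psi_0|\le C|\xi|R^3\le CR^{-4}$.

On this disc $J(\xi)=\mathbb E[w\Psi_\xi B^\top]$ is within $1/(2R)$ of $\Sigma$, so $\|J(\xi)^{-1}\|\le2R$. Put
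$$\theta(\xi)=-J(\xi)^{-1}\,\mathbb E[w(\Psi_\xi-\Psi_0)].$$
This function is analytic and is real for real $\xi$. It satisfies $\theta(0)=0$, $|\theta|\le CR^{-3}$, and
$$\mathbb E\big[w\Psi_\xi\{1+B^\top\theta(\xi)\}\big]=\mathbb E[w\Psi_0],\qquad |\mathbb E[w\Psi_0]|\le e^{-M}.\tag{A.5}$$

**Step 2: Realizing it by a random variance.** For complex $x$ with $|x|\le1-1/M$, we have $|\operatorname{artanh}x|\le M\le R$. Cauchy's estimate therefore gives
$$\theta(2R^{-8}\operatorname{artanh}x)=\sum_{m\ge1}\theta_mx^m,\qquad |\theta_m|\le CR^{-3}(1-1/M)^{-m},$$
with real vectors $\theta_m$. In particular, $\sum_{m\le M}|\theta_m|\le1$.

Given $(z,Y)$, draw signs $\varrho\in\{\pm1\}^M$ with probabilities
$$2^{-M}\Big(1+\sum_{m=1}^M(B^\top\theta_m)\,\varrho_1\cdots\varrho_m\Big).$$
These are nonnegative because $|B|\le1$, and they sum to one. Set $v=v_0-R^8\sum_i\varrho_i$. For real $t$ and $x=\tanh(R^8t^2/2)$, summing over the signs gives
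$$\mathbb E[e^{-vt^2/2}\mid z,Y]=e^{-v_0t^2/2}\cosh^M(R^8t^2/2)\Big(1+B^\top\sum_{m\le M}\theta_mx^m\Big).\tag{A.6}$$
The factor in front of the last parenthesis is at most one.

**Step 3: Bounding the error.** Let $\Delta(y)=\mathbb E[w\mathbf h\varphi_v(y-\bar Y)]$. Its Fourier transform is $\widehat\Delta(t)=\mathbb E[w\mathbf he^{it\bar Y}e^{-vt^2/2}]$, and $\mathbf he^{it\bar Y}=(I,\ itI)\Psi_{t^2}$.

If $R^8t^2\le1$, then $0\le x\le1/2$. The sum in (A.6) is then within $C(2/3)^M$ of $\theta(t^2)$, so (A.5) gives $|\widehat\Delta(t)|\le Ce^{-0.4M}$.

If $R^8t^2>1$, then $v\ge v_0/2$ gives $|\widehat\Delta(t)|\le Ce^{-R^2/8}e^{-v_0t^2/8}$.

By Plancherel's theorem, $\|\Delta\|_2\le Ce^{-0.4M}$. Using Cauchy–Schwarz on $|y|\le v_0$ and Gaussian tails elsewhere,
$$\|\Delta\|_1\le C\sqrt{v_0}\,e^{-0.4M}+Ce^{-v_0/16}.$$
Replacing $\bar Y$ by $Y$ adds at most $2e^{-M}$. Since $v_0$ is polynomial in $M$, the total is at most $e^{-M/3}$. ∎

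### A.5 Proof of Theorem 4.3(ii) and Theorem 4.5(ii)

Set $L=d^{k+1}$, $M=\lceil3\log L\rceil$, $R=M^{3K+2}$ and $v_0=R^{10}$. If $|u|\le M$, then $|Y_A|>R$ implies $|z|+|\varepsilon'|>M$. For large $d$, the tail hypothesis of Lemma A.6 therefore holds conditionally on every such $u$. Also $\mathbb P(|Y_A|>\sqrt{v_0})\le L^{-2}$.

**Lemma A.7.** *Fix $A\in\mathcal A_\delta$. Let $v$ be drawn from a finite subset of $[v_0/2,2v_0]\cup\{L^2\}$, with a law depending measurably on $(u,z,Y_A)$. Suppose that*
$$\mathbb E_u\int\big|\mathbb E[\mathbf h(z)\varphi_v(y-Y_A)\mid u]\big|\,dy\le C/L.\tag{A.7}$$
*Then some family of Gaussian models (1) is SQ-hard at order $k+1$ and every accuracy $\delta'<\delta$. In each of these models, $\varsigma^2$ takes values in the same finite set, and its law is within $o(1)$ of the law of $v$ in total variation.*

*Proof.* **Step 1: Making the scale deterministic.** Write $v=v(u,z,Y_A,\omega)$ with $\omega$ uniform on $[0,1)$. Replace $\omega$ by $\{Lz_0\}$, where $z_0$ is one more standard Gaussian coordinate, and put $\bar z=(z,z_0)$.

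For $0\le j\le k$, the image of the signed measure $h_j(z_0)\varphi(z_0)\,dz_0$ under $z_0\mapsto\{Lz_0\}$ has density $L^{-1}\sum_{i\in\mathbb Z}(h_j\varphi)((i+\omega)/L)$. This is a Riemann sum of a function of bounded variation, so it is within $C/L$ of $\mathbf 1(j=0)$. The case $j=0$ proves the claim about the law of $\varsigma^2$.

Let $\widetilde Y=Y_A+\sqrt v\,\varepsilon''$. Combining the density bound with (A.7), for all $|\phi|\le1$ and $1\le|\beta|\le k$,
$$|\mathbb E[\phi(u,\widetilde Y)h_\beta(\bar z)]|\le C/L.\tag{A.8}$$

**Step 2: The likelihood ratio.** The surrogate label $Y^\circ=Y_A\mathbf 1(|Y_A|\le\sqrt{v_0})+\sqrt v\,\varepsilon''$ differs from $\widetilde Y$ with probability at most $L^{-2}$. By Cauchy–Schwarz it also satisfies (A.8).

Let $\zeta_\beta=\mathbb E[h_\beta(\bar z)\mid u,Y^\circ]$. For $1\le|\beta|\le k$, Hölder's inequality gives
$$\mathbb E\zeta_\beta^2\le(\mathbb E|\zeta_\beta|)^{2/3}(\mathbb E\zeta_\beta^4)^{1/3}\le CL^{-2/3}.$$

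The conditional density $p(y\mid u,\bar z)$ of $Y^\circ$ is at most $\bar p(y)=\sup\varphi_v(y-\mu)$, where the supremum is over the allowed $v$ and over $|\mu|\le\sqrt{v_0}$. We have $\int\bar p\le C$.

Let $P_0$ be the law under which $(u,Y^\circ)$ keeps its distribution and all other input coordinates are independent standard Gaussians. The ratio $\mathcal L=p(y\mid u,\bar z)/p(y\mid u)$ then satisfies
$$\mathbb E_0\mathcal L^2\le\int\bar p\le C,\qquad \mathcal L-1=\sum_{\beta\ne0}\zeta_\beta\,h_\beta(\bar z).$$

**Step 3: Embedding.** Write $X=(u,x')\in\mathbb R^r\times\mathbb R^{d-r}$. For an orthonormal frame $U\in\mathbb R^{(d-r)\times(r+1)}$, set $\bar z=U^\top x'$. This defines a model (1) with $\varsigma=\sqrt v$, in which $W$ stacks $\bar A$ on top of $U_{1:r}A$.

Draw $N=\lceil d^{2\log d}\rceil$ random frames. By spherical concentration and a union bound, we can arrange $\|U^\top U'\|\le\rho:=C\log d/\sqrt d$ for all distinct pairs. Lemma A.1 then gives
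$$|\mathbb E_0[(\mathcal L_U-1)(\mathcal L_{U'}-1)]|\le\sum_{\beta\ne0}\rho^{|\beta|}\,\mathbb E\zeta_\beta^2\le CL^{-2/3}+C\rho^{k+1}\le\gamma,$$
where $\gamma$ is a constant multiple of $\rho^{k+1}$.

**Step 4: Answering the queries.** Consider a query with mean $p_0$ under $P_0$. Suppose its surrogate mean differs from $p_0$ by more than $\sqrt{2\gamma p_0(1-p_0)}$ for $N_1$ frames. Applying Cauchy–Schwarz to the corresponding signed sum of the $\mathcal L_U-1$ gives $2\gamma N_1^2\le CN_1+\gamma N_1^2$. Thus $N_1\le C/\gamma$.

For large $d$, the bound in Definition 3.2 implies $n\le1/(32\gamma)$. For every other frame, the true mean $p$ therefore satisfies
$$|p-p_0|\le\tfrac14\sqrt{p_0(1-p_0)/n}+\tfrac1{4n}.$$
Since $p_0(1-p_0)\le p(1-p)+|p-p_0|$, it follows that $p_0$ is a valid answer.

Let the oracle return $p_0$ whenever this is valid, and fix the algorithm's randomness. The output is then the same subspace for all but $Cd^{\log d}/\gamma=o(N)$ frames.

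**Step 5: One output serves few frames.** Let $\mathcal V'$ be the projection of this output onto the last $d-r$ coordinates. Let $a$ be a top unit eigenvector of $A$, and put $v_U=U_{1:r}a$. Accuracy $\delta'$ implies $|P_{\mathcal V'}v_U|^2\ge1-(\delta'/\delta)^2=:c_0$. If this holds for $N_2$ frames, then
$$c_0N_2\le\Big\langle P_{\mathcal V'},\sum_Uv_Uv_U^\top\Big\rangle\le d^{1/4}(N_2+N_2^2\rho^2)^{1/2},$$
where the sum runs over those frames. Hence $N_2=O(\sqrt d)$, and the success probability averaged over the frames is $o(1)$. ∎

**Proof of Theorem 4.3(ii).** Choose $A\in\mathcal A_\delta$ and a mask $w$ with $\mathbb Ew>\alpha$. Let $\Sigma_u$ be the matrix (A.4) for $Y=Y_A$, computed conditionally on $u$. It does not depend on $d$.

Call $u$ *regular* if $|u|\le M$ and $\Sigma_u\succeq I/R$, and *degenerate* if $\Sigma_u$ is singular. The remaining values of $u$ have probability $o(1)$. We reset $w$ to zero on them, which preserves (2).

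With probability $1-w$, let $v=L^2$. Otherwise, draw $v$ by Lemma A.6 if $u$ is regular, and let $v=v_0$ if $u$ is degenerate. The formulas in Lemma A.6 are measurable in $u$. We check (A.7) for the three contributions.

- For the large variance, we use $\mathbb E[(1-w)\mathbf h\mid u]=0$ and $\|\varphi_{L^2}(\cdot-Y_A)-\varphi_{L^2}\|_1\le|Y_A|/L$. The contribution is at most $\mathbb E[|\mathbf h||Y_A|]/L$.
- For regular $u$, the remaining contribution is at most $e^{-M/3}\le1/L$.
- For degenerate $u$, it is zero. If $s=0$, then $Y_A$ is constant on $\{w>0\}$ by Lemma A.5, and $\mathbb E[w\mathbf h\mid u]=0$. If $s=1$, a nontrivial equation $a(z)+b(z)Y_A=0$ has probability zero, so $w=0$.

Lemma A.7 now applies. Since $\mathbb P(\varsigma^2\le2v_0)\ge\mathbb Ew-o(1)$, the resulting models are $(\alpha,v_0)$-reliable for large $d$. Finally, $v_0$ is polylogarithmic in $d$. ∎

**Proof of Theorem 4.5(ii).** Take $k=m-1$, $\delta=1$ and $w\equiv1$.

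If $s=0$, take $A=I$, for which $w$ is a mask. The link is nonconstant, so by Lemma A.5, $\Sigma_u$ is one fixed nonsingular matrix. Hence every $|u|\le M$ is regular for large $d$.

If $s=1$, take $A=P_S$ with $\ell(S)>k$, for which $w$ is again a mask. For $|u|\le M$ we have $\Gamma:=1+\mathbb E[Y_A^2\mid u]^{1/2}\le CM^K$. Let a unit vector $\theta$ correspond to polynomials $a,b$, so that $\theta^\top\Psi=a+bY_A$. Then
$$\mathbb E[|a+bY_A|\mid u]\ge\max\{c_0\|b\|_2,\ c_0\|a\|_2-\Gamma\|b\|_2\}\ge\frac1{C\Gamma}.$$
The first entry uses the symmetry of $\varepsilon'$, and both entries use the equivalence of norms on polynomials of bounded degree.

By Cauchy–Schwarz, the square of the left side is at most $C\Gamma\,\theta^\top\Sigma_u\theta$. Thus $\Sigma_u\succeq I/(C\Gamma^3)\succeq I/R$, and every $|u|\le M$ is regular.

In both cases, use Lemma A.6 when $|u|\le M$, and set $v=v_0$ otherwise. The latter event contributes at most $C\,\mathbb P(|u|>M)\le1/L$ to (A.7), so Lemma A.7 applies. Finally, $|v/v_0-1|\le1/R$ gives (3) with $\sigma^2=v_0(1+1/R)$. ∎

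### A.6 Proof of Theorem 4.6

For $\mu\in[-1,1]$, let $p_\mu(y)=\varphi(y-\mu)$. Put $m(y)=-1$ for $y\ge0$ and $m(y)=1$ for $y<0$, and define
$$r_\mu(y)=\int_{m(y)}^\mu(\mu-t)\,p_t(y)\,dt\ \ge0 .$$
For $t$ between $m(y)$ and $\mu$,
$$p_t(y)/p_\mu(y)=\exp\{(t-\mu)y+(\mu^2-t^2)/2\}\le\sqrt e .$$
Hence $\pi(\mu,y):=r_\mu(y)/\{4p_\mu(y)\}\le\sqrt e/2<1$. For $\omega\in(0,1]$, set
$$v(\mu,y,\omega)=1+8\max\Big\{0,\ \log\frac{1-\pi(\mu,y)}{\omega}\Big\},$$
and set $v=1$ at $\omega=0$.

**Step 1: Uniform $\omega$.** With probability $\pi$ we have $v=1$. Otherwise $(v-1)/8$ is a standard exponential variable. When $f(X)=\mu$, the characteristic function of $Y+\sqrt v\,\varepsilon''$ is therefore
$$e^{-t^2/2}\Big\{\frac{\widehat r_\mu}{4}+\frac{\widehat p_\mu-\widehat r_\mu/4}{1+4t^2}\Big\}=e^{-t^2/2}\,\frac{\widehat p_\mu+t^2\widehat r_\mu}{1+4t^2}.$$
Since $\partial_\mu^2\widehat r_\mu=\widehat p_\mu$ and $\partial_\mu^2\widehat p_\mu=-t^2\widehat p_\mu$, this expression is affine in $\mu$. The corresponding law $Q_\mu$ thus equals $\frac{1+\mu}2Q_1+\frac{1-\mu}2Q_{-1}$ exactly.

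**Step 2: A deterministic scale.** Let $\varsigma_0^2(\mu,y)=v(\mu,y,\{Ly\})$ for a large $L$. As in Lemma A.7, $\{LY\}$ has conditional density at most $2$. Together with $v\le1+8\log(1/\omega)$, this bounds $\mathbb E[\varsigma^4\mid X]$.

Consider the $L^1$-valued map $G(\mu,y,\omega)=p_\mu(y)\,\varphi_{v(\mu,y,\omega)}(\cdot-y)$. For $\kappa>0$, it is uniformly continuous on the compact set where $\kappa\le|y|\le1/\kappa$ and $\omega\ge\kappa$. Under either choice of $\omega$, the complement has probability tending to zero with $\kappa$, uniformly in $\mu$ and $L$.

Splitting the $y$-axis into intervals of length $1/L$ then shows that
$$\int G(\mu,y,\{Ly\})\,dy\ \longrightarrow\ \iint G(\mu,y,\omega)\,d\omega\,dy$$
in $L^1$ as $L\to\infty$, uniformly in $\mu$. The limit is the density of $Q_\mu$, so a large enough $L$ completes the proof. ∎

### A.7 Proofs for Section 5

**Proof of Corollary 5.1.** Rotation by $\pi/m$ changes the sign of $g_m$, so its angular frequencies are odd multiples of $m$. It is therefore orthogonal to all polynomials of degree below $m$. It is a signed sum of $m$ absolute values with distinct kinks, so it is nonzero. Its sign change under rotation gives $\ell_0\ge m$. The proof of Theorem 4.5(ii) for $s=0$ uses only that the link is nonconstant, and so it gives the lower bound for both kinds of link.

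For the upper bound we use label powers, as in [8]. If $\varsigma\equiv\sigma$, the transformed label $\sqrt{j!}\,\sigma^jh_j(\widetilde Y/\sigma)$ has conditional mean $f(X)^j$ and a polylogarithmic fourth moment. By Theorem 4.5(i), it suffices to find $j$ such that $g^j$ has leap at most $2$.

A nonconstant polynomial is bounded on $[-1,1]$ and unbounded outside it. Hence $\mathbb E[g^j(z^2-1)]>0$ for large even $j$.

For $g_m$, the symmetric matrix $\mathbb E[g_m^2(zz^\top-I)]$ commutes with rotation by $\pi/m$, so it is a multiple of $I$. By homogeneity its trace is $2\mathbb Eg_m^2>0$. Thus $j=2$ works. ∎

**Proof of Proposition 5.2.**

(i) Suppose a mask has $\mathbb E[w\mid u]>0$, and let $\mu=\mathbb E[wY_A\mid u]/\mathbb E[w\mid u]$. Given $u$, the function $w(Y_A-\mu)$ is orthogonal to all polynomials of degree at most $k$. But $Y_A-\mu$ is continuous in $z$ and has at most $k$ zeros. Some such polynomial therefore has the same sign almost everywhere, which is a contradiction.

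(ii) Part (i) gives $\alpha_p=0$. Fix $k<p$, take $A=1$, and form (A.4) with weight one. As $\kappa\to0$, $\Sigma$ tends to the matrix for the link $h_p$, which is nonsingular by Lemma A.5. Hence $\theta=-\Sigma^{-1}\mathbb E\Psi$ has norm $O(\kappa^{p-k})$. The function $(1+B^\top\theta)/(1+|\theta|)$ is a mask, so $1-\alpha_k\le C\kappa^{p-k}$.

Conversely, for any $A\in\mathcal A_\delta$ and any mask, Hölder's inequality gives
$$\delta^k\kappa^{p-k}\le\mathbb E[Y_Ah_k(z)]=\mathbb E[(1-w)Y_Ah_k(z)]\le C(1-\mathbb Ew)^{1-1/(2p)}.$$
Thus $1-\alpha_k\ge c_0\kappa^{p-k+1/2}$. For small $\kappa$, these two bounds separate consecutive thresholds.

(iii) Let $\chi$ be the indicator of a large symmetric interval, and put $B_0=\mathbf h/(1+|\mathbf h|)$. The vector $\theta=-\mathbb E[\chi\mathbf hB_0^\top]^{-1}\mathbb E[\chi\mathbf h]$ tends to zero as the interval grows. Hence $w_0=\chi(1+B_0^\top\theta)$ is nonnegative, nonzero and orthogonal to $\mathbf h$.

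For $A=1$, put $w=c_0\,w_0(z)\mathbf 1(|Y_A|\le1)/\varphi(\varepsilon')$. This is at most one for small $c_0$. It satisfies $\mathbb E[w\mid z]=2c_0w_0$ and $\mathbb E[wY_A\mid z]=0$, so $\alpha_k>0$.

By Step 1 of Appendix A.2, some pair $(A,w)$ is a mask of every order and has $\mathbb Ew=\lim_k\alpha_k$. Then $\mathbb E[w\mid u,z]=a(u)$ and $\mathbb E[wY_A\mid u,z]=b(u)$ do not depend on $z$. Therefore
$$a(u)Az=b(u)-a(u)\bar Au-\mathbb E[w\varepsilon'\mid u,z]$$
is bounded in $z$. Since $A\ge\delta$, we obtain $a=0$, and so $\alpha_k\to0$. ∎

## B Discussion: Limitations and Future Work

**Theoretical Limitations.** The lower bounds in Theorems 4.3 and 4.5 concern statistical queries and use a polylogarithmic noise level. They match the upper bounds in the customary sense that the VSTAT parameter is compared with the sample size. We do not claim an SQ implementation of Algorithm 1 with the same parameter.

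The constants in Lemma A.4 come from compactness and are not explicit. For $s=0$ and $r>1$ without outliers, our lower bound has order $\ell_0$, which can be smaller than $\ell$. The hard scale functions oscillate rapidly, so our results do not rule out gains from binning when the scale is known to be simple.

**Future Work.** It remains to quantify the dependence on the accuracy, to treat $\alpha$ exactly at a threshold, and to decide whether gradient training with a Huber-type loss attains these exponents.
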